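\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\xb}{\overline{x}}
\newcommand{\tb}{\overline{\tau}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}

\title{The worst-case number of components in convex PCA, with applications to Wasserstein GPCA on the line and ranked data}
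\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex PCA requires the low dimensional summary of a data set to obey the same convex constraints as the data. We determine what this costs in dimension. Fix $\epsilon\in(0,1)$ and consider the number of global convex components needed, in the worst case, to match the residual of $k$ Euclidean components up to a fraction $\epsilon$ of the total variation. For Wasserstein geodesic PCA (GPCA) on an interval or the real line, and for ranked data of unrestricted dimension, this number is $\exp(\Theta(\sqrt k))$. The upper bound assumes only a finite second moment and does not depend on the sample size or the discretization. The lower bound holds for a data set of $2^k$ smooth densities taking values in $[2/3,2]$, and applies to every method that returns a geodesically convex set through the barycenter. Over arbitrary convex domains the number is $\exp(\Theta(k))$, so the square root is due to the order structure. For nested GPCA we place the number between $\exp(\Omega(\sqrt k))$ and $\exp(O(k))$.
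\end{abstract}

\section{Introduction}\label{sec:intro}

We study the efficiency of \emph{convex principal component analysis} (CPCA) as a method of dimension reduction. The data lie in a closed convex subset $X$ of a Hilbert space, and are approximated by a low dimensional convex subset of $X$. The method is due to \citet{BGKL17}, who used it to define geodesic PCA (GPCA) of probability distributions on the line; there $X$ is the set of quantile functions. \citet{CW22} developed its theory and computation further, and applied it to return distributions and to ranked market weights.

The reason for the constraint is interpretability. A Euclidean projection of a quantile function need not be monotone, and then it is not the quantile function of any distribution. The drawback is that the spectrum of the covariance no longer says how many components to keep. Suppose that $k$ Euclidean components explain $99\%$ of the variation. How many convex components are needed to explain nearly as much, or even half? Since the data satisfy the constraint and their Euclidean projections are close to them, one might expect a few extra components to repair the violations. We show that for distributional and ranked data the worst-case answer is exponential in $\sqrt k$.

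\subsection{Main contributions and organization of the paper}

Fix $\epsilon\in(0,1)$. We ask for the number $m$ of convex components which guarantees a residual no larger than that of $k$ Euclidean components plus a fraction $\epsilon$ of the total variation. Table \ref{tab:summary} summarizes the results, which are stated in Section \ref{sec:setup}.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Domain & Global CPCA & Nested CPCA\\ \hline
Wasserstein space of an interval or the line & $\Theta(\sqrt k)$ & $\Omega(\sqrt k)$ and $O(k)$\\ \hline
Ranked vectors or ranked compositions & $\Theta(\sqrt k)$ & $\Omega(\sqrt k)$ and $O(k)$\\ \hline
Arbitrary closed convex sets & $\Theta(k)$ & $\Theta(k)$\\ \hline
\end{tabular}
\caption{Order of $\log m$ as $k\to\infty$ with $\epsilon$ fixed, in the worst case over data sets and ambient dimensions. The last column concerns data for which nested components exist.}
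\label{tab:summary}
\end{table}

The main contribution is the upper bound $\exp(O(\sqrt k))$, proved in Section \ref{sec:upper}. It follows from a property of isotonic regression: the image of a ball in any $k$-dimensional subspace can be approximated, with small relative error, by the monotone elements of one affine subspace of dimension $\exp(O(\sqrt k))$. No smoothness is involved, and the reference distribution may have atoms or gaps in its support.

In Section \ref{sec:lower} we construct the data set which gives the matching lower bound. Its densities are smooth and bounded above and below, and its barycenter is uniform. For one choice of the parameters, $k$ Euclidean components explain at least $1-1/k$ of the variation, while the best $\exp(k^{0.49})$ geodesic components explain a proportion tending to $0$. The example has $2^k$ data points, whose differences are small and occur at a fine spatial scale. It is a worst-case construction, and we do not suggest that it is typical.

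Section \ref{sec:general} treats general convex domains for comparison, and Section \ref{sec:conclusion} lists the questions that remain open. The longer proofs and some standard tools are in the Appendix.

\subsection{Related literature}

The comparison of convex and Euclidean PCA goes back to \citet[Proposition 3.5]{BGKL17}, who show that the two agree if the Euclidean projections of the data stay in $X$ almost surely. \citet{CSBCP18} compare GPCA with log-PCA numerically. \citet{PB22} intersect the Euclidean principal subspace with $X$, and discuss examples in which this differs from GPCA. \citet[Proposition 2.5]{CW22} prove that the explained variation tends to one along increasing convex sets that exhaust a compact domain. We are not aware of an earlier bound, in either direction, on the number of convex components needed to match $k$ Euclidean ones. For PCA of multivariate distributions, which we do not treat, see \citet{VCLK25} and \citet{XZKC26}.

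In approximation theory, the analogous quantities are the shape-preserving widths, which have been estimated for smoothness classes \citep{KL03}. Here the class is an arbitrary data set, and the benchmark is its own unconstrained residual.

Several of our tools come from elsewhere. Lemma \ref{lem:razborov} is an instance of the method of \citet{R03} for lower bounds in quantum communication, and the matrix to which we apply it is a version of the Gap-Hamming matrix; see \citet{BCRVW10} for that problem. Turning a bound on a factorization norm into a bound on rank by random projection follows \citet{LS09}. The description of isotonic regression by level sets is classical \citep{RWD88}, as is the least element property of the multipliers that we use \citep{CPS92}. The idea of restoring monotonicity by a rule which consults few values of the input is related to the local filters of \citet{SS10}. The new steps are the sparsification and polynomial randomization of the level sets, and the reduction to polynomially many scales.

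\section{Convex PCA and the number of components}\label{sec:setup}

We follow the notation of \citet{CW22}. Let $X$ be a nonempty closed convex subset of a separable real Hilbert space $H$. We write $\dist(x,E)$ for the distance from $x$ to a set $E$, and $\Pi_C$ for the metric projection onto a closed convex set $C$. The letter $K$ denotes a positive universal constant which may change from line to line. The constants $K_0$ and $K_1$ are universal and fixed.

Let $\mu$ be a Borel probability measure on $X$ with finite second moment, let $\bx\sim\mu$, and let $\xb\in X$ be a reference point. Put
\[
J(E;\mu)=\E_\mu[\dist^2(\bx,E)],\qquad TV=\E_\mu[\|\bx-\xb\|^2],
\]
and assume $TV>0$. Let $CC_{\xb,m}(X)$ be the family of closed convex subsets of $X$ which contain $\xb$ and have affine dimension at most $m$.

\begin{definition}[Convex and Euclidean residuals]
For $m,k\geq0$, define
\[
J_m=\inf_{C\in CC_{\xb,m}(X)}J(C;\mu),\qquad R_k=\min_{\dim V\leq k}J(\xb+V;\mu),
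\]
where $V$ ranges over linear subspaces of $H$.
\end{definition}

A set attaining $J_m$ is a \emph{global} convex principal component. The \emph{nested} components are defined recursively: $C_0=\{\xb\}$, and $C_m$ minimizes $J(\cdot;\mu)$ among the sets in $CC_{\xb,m}(X)$ which contain $C_{m-1}$. Both kinds exist when $X$ is compact \citep[Theorem 3.1]{BGKL17}. When $\xb$ is the mean, $R_k$ is the sum of the eigenvalues of the covariance beyond the first $k$. Clearly $R_k\leq J_k$.

The proportion of variation explained by $C\in CC_{\xb,m}(X)$ is $EV(C)=\E_\mu[\|\Pi_C\bx-\xb\|^2]/TV$. Minkowski's inequality and the bound $\langle x-\Pi_Cx,\xb-\Pi_Cx\rangle\leq0$ give
\begin{equation}\label{eqn:EV}
\Big(1-\sqrt{J(C;\mu)/TV}\Big)^2\leq EV(C)\leq1-J(C;\mu)/TV.
\end{equation}
Thus bounds on the residual also bound the explained variation.

\subsection{Ordered domains}

\begin{definition}[Ordered domain]\label{def:ordered}
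Let $\Omega\subset\R$ be a closed interval with nonempty interior, bounded or not. We call the following sets ordered domains.
\begin{itemize}
\item[(i)] The set $\T(\Omega)\subset L^2(0,1)$ of non-decreasing functions with values in $\Omega$.
\item[(ii)] The sets $\T_d(\Omega)=\{x\in\Omega^d:x_1\leq\cdots\leq x_d\}\subset\R^d$, $d\geq1$.
\item[(iii)] The sets $\{x\in\T_d(\R):x_1+\cdots+x_d=0\}\subset\R^d$, $d\geq2$.
\end{itemize}
\end{definition}

Sending a distribution to its quantile function is an isometry from the Wasserstein space $\mathcal P_2(\Omega)$ onto $\T(\Omega)$, under which geodesics become line segments. So CPCA on (i) is Wasserstein GPCA. The sets in (ii) describe ranked vectors. Those in (iii) are isometric to the ordered unit simplices under the Aitchison geometry, by taking centered logarithms and reversing the coordinates. They are the state spaces of the capital distribution curves in \citet{CW22}.

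We pass between (i) and (ii) by the dyadic discretization of \citet[Section 5.2]{CW22}. Let $\Pi_n$ be the orthogonal projection of $L^2(0,1)$ which averages over the dyadic intervals of length $2^{-n}$. Then $\Pi_n\T(\Omega)$ is a subset of $\T(\Omega)$, and is a rescaled copy of $\T_{2^n}(\Omega)$. Replacing $(\mu,\xb)$ by $(\mu_n,\Pi_n\xb)$, where $\mu_n=(\Pi_n)_\#\mu$, increases neither $TV$ nor $R_k$. For $C$ in the range of $\Pi_n$,
\begin{equation}\label{eqn:dyadic}
J(C;\mu)=J(C;\mu_n)+\E_\mu[\|\bx-\Pi_n\bx\|^2],
\end{equation}
and the last term tends to $0$ as $n\to\infty$.

\subsection{Main results}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $X$ be an ordered domain, let $\mu$ have finite second moment, and let $\xb\in X$. For every $k\geq1$ and $\epsilon\in(0,1)$ there is $m\leq\exp(K\epsilon^{-8}\sqrt k)$ such that
\begin{equation}\label{eqn:goal}
J_m\leq R_k+\epsilon\,TV.
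\end{equation}
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $k\geq1$ and $\epsilon\in(0,1)$. There is a data set of $2^k$ distributions on $[0,1]$, with $C^\infty$ densities taking values in $[2/3,2]$ and with uniform barycenter, for which the following holds. Let $\mu$ be the empirical measure of their quantile functions and $\xb$ its mean. Then $R_k\leq\epsilon\,TV$, while for all $m\geq1$ and $C\in CC_{\xb,m}(\T(\R))$,
\begin{equation}\label{eqn:lower}
EV(C)\leq1-\frac{J(C;\mu)}{TV}\leq\epsilon+K\sqrt{\log(16/\epsilon)}\;\frac{\log(2m)}{\sqrt k}.
\end{equation}
\end{theorem}

Since \eqref{eqn:lower} holds for every $C$, it covers global and nested GPCA, the components built one direction at a time by the algorithm of \citet{CW22}, and the projected components of \citet{PB22}. The example quoted in the introduction is the case $\epsilon=1/k$.

For a family of domains, let $m(k,\epsilon)$ be the least $m$ such that \eqref{eqn:goal} holds for every $X$ in the family and every $\mu$ on $X$ with finite second moment, with $\xb$ the mean of $\mu$.

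\begin{corollary}[Sharp order]\label{cor:sharp}
Fix $\epsilon\in(0,1)$ and $\Omega$. For each of the three families in Definition \ref{def:ordered},
\[
\log m(k,\epsilon)=\Theta(\sqrt k)\quad\text{as }k\to\infty.
\]
\end{corollary}

For the family of all closed convex sets the order is $k$; see Theorem \ref{thm:general}.

\section{Approximation of the metric projection}\label{sec:upper}

In this section we prove Theorem \ref{thm:upper}. We first remove the data from the problem, and then state the two geometric results on which the proof rests.

\subsection{Reduction to a geometric problem}

For now $X$ is any closed convex set. Write $X_0=X-\xb$ and $p=\Pi_{X_0}$. Since $0\in X_0$, we have $\|p(y)\|\leq\|y\|$.

\begin{lemma}\label{lem:transfer}
Let $\epsilon\in(0,1)$, let $V$ attain $R_k$, and choose $A>0$ such that
\[
\E_\mu\big[\|\bx-\xb\|^2\ind_{\{\|\bx-\xb\|>A\}}\big]\leq\epsilon\,TV.
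\]
Suppose that $0\in E\subset X_0$ and
\begin{equation}\label{eqn:relative}
\dist(p(y),E)\leq\epsilon\|y\|\quad\text{for all $y\in V$ with $\|y\|\leq A$}.
\end{equation}
Then $J(\xb+E;\mu)\leq R_k+3\epsilon\,TV$.
\end{lemma}

\begin{proof}
Let $\xi\in X_0$ and $y=\Pi_V\xi$. As $p$ is $1$-Lipschitz and fixes $\xi$, we have $\|\xi-p(y)\|\leq\|\xi-y\|$. If $\|\xi\|\leq A$, then
\[
\dist^2(\xi,E)\leq(\|\xi-y\|+\epsilon\|y\|)^2\leq\|\xi-y\|^2+2\epsilon\|\xi\|^2.
\]
Otherwise use $\dist(\xi,E)\leq\|\xi\|$. Now take $\xi=\bx-\xb$ and integrate.
\end{proof}

We will verify \eqref{eqn:relative} through the optimization problem that defines $p$. Let
\[
\Phi(y,z)=\langle y,z\rangle-\tfrac12\|z\|^2,\qquad Q(y)=\max_{z\in X_0}\Phi(y,z)=\Phi(y,p(y)).
\]
Then $Q(y)=\frac12(\|y\|^2-\dist^2(y,X_0))$. So $0\leq Q(y)\leq\frac12\|y\|^2$, the gradient of $Q$ is $p$, and
\begin{equation}\label{eqn:strong}
\tfrac12\|z-p(y)\|^2\leq Q(y)-\Phi(y,z),\qquad z\in X_0.
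\end{equation}
For $a>0$ put $h(u,a)=Q(au)/a^2$. Differentiation gives
\begin{equation}\label{eqn:Gamma}
\frac{\partial h}{\partial a}(u,a)=-\frac{\Gamma(au)}{a^3},\qquad\text{where }\Gamma(y)=\langle y-p(y),p(y)\rangle\geq0.
\end{equation}
A near maximizer at one scale can be reused at a smaller scale. Indeed, let $0<a\leq a'$, and suppose that $z\in X_0$ satisfies $\Phi(a'u,z)\geq Q(a'u)-\gamma a'^2$. Then $(a/a')z\in X_0$ and $\Phi(au,(a/a')z)=(a/a')^2\Phi(a'u,z)$. By \eqref{eqn:strong},
\begin{equation}\label{eqn:shrink}
\tfrac12\big\|(a/a')z-p(au)\big\|^2\leq a^2\big(h(u,a)-h(u,a')+\gamma\big).
\end{equation}

\subsection{Isotonic regression of a subspace}

In the next two propositions $X=\T_d(\Omega)$ with $\Omega=[\alpha,\beta]$ compact, and $\xb\in X$ is arbitrary. We let $V\subset\R^d$ be a subspace of dimension at most $k$, where $k\geq1$, and $B_V$ be its closed unit ball. Neither bound depends on $d$, $\Omega$ or $\xb$.

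\begin{proposition}[One scale]\label{prop:one}
For $\delta\in(0,1)$ there is a subspace $W\subset\R^d$ of dimension at most $\exp(K\delta^{-4}\sqrt k)$ such that
\[
\max_{z\in W\cap X_0}\Phi(u,z)\geq Q(u)-K_1\delta\quad\text{for all }u\in B_V.
\]
\end{proposition}

The proof is in Appendix \ref{app:one}, and we outline it here. A monotone vector is described by the index at which it crosses each level $s\in\Omega$. If we choose a random crossing index for every level, in any way, and average, the result is again monotone. We let the probabilities of these choices be polynomials in $u$. The average is then a polynomial map from $B_V$ into $X_0$, so its range spans a subspace of controlled dimension.

The degree comes from the following fact. All vectors of $B_V$ are dominated coordinatewise by one vector of norm at most $\sqrt k$. It is therefore enough to know the relevant sums of coordinates of $u$ to within a fraction of order $1/\sqrt k$ of their range, and a positive polynomial kernel of degree $O(\sqrt k)$ has this resolution. The difficulty is that the best crossing index depends on $d$ such sums, and their degrees add up. We keep only a sparse set of candidate indices, along which the required degrees decrease geometrically.

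Proposition \ref{prop:one} controls the absolute error on a ball, whereas \eqref{eqn:relative} asks for a relative error. Under a second moment assumption, the variation may be spread over arbitrarily many orders of magnitude. The next result shows that few of them need separate treatment.

\begin{proposition}[Few scales]\label{prop:scales}
For $\delta\in(0,1)$ and $A>0$ there are $0=a_0<a_1<\cdots<a_n=A$, with $n\leq\lceil k^2/\delta\rceil$, such that
\[
h(u,a)-h(u,a_i)\leq\delta\quad\text{for all }u\in B_V,\ 1\leq i\leq n\text{ and }a\in(a_{i-1},a_i].
\]
\end{proposition}

For a single $u$ such a statement follows from the monotonicity of $h(u,\cdot)$. The point is that the same scales serve all directions. This holds because $\Gamma$ is convex when $X=\T_d(\Omega)$, as we show in Appendix \ref{app:scales}.

\begin{theorem}[Approximation of isotonic regression]\label{thm:geometric}
Let $X=\T_d(\Omega)$, with $\Omega$ bounded or not, and let $\xb\in X$. Let $V\subset\R^d$ be a subspace of dimension at most $k$, where $k\geq1$, and let $A>0$ and $\epsilon\in(0,1)$. There is a subspace $W$ of dimension at most $\exp(K\epsilon^{-8}\sqrt k)$ such that \eqref{eqn:relative} holds with $E=W\cap X_0$.
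\end{theorem}

\begin{proof}
Intersecting $\Omega$ with a large compact interval does not change $p(y)$ for $\|y\|\leq A$, so we may assume that $\Omega$ is compact. Let $\delta=\epsilon^2/(2K_1+2)$ and take the scales of Proposition \ref{prop:scales}. For each $i$, apply Proposition \ref{prop:one} to the domain $X/a_i$ with reference point $\xb/a_i$. This gives a subspace $W_i$ such that, for every $u\in B_V$, some $z\in W_i\cap X_0$ satisfies $\Phi(a_iu,z)\geq Q(a_iu)-K_1\delta a_i^2$.

The subspace $W=W_1+\cdots+W_n$ has the stated dimension. If $y=au$ with $u\in V$, $\|u\|=1$ and $a\in(a_{i-1},a_i]$, then \eqref{eqn:shrink} gives $\dist^2(p(y),W\cap X_0)\leq2(K_1+1)\delta a^2=\epsilon^2\|y\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For $X=\T_d(\Omega)$, Theorem \ref{thm:geometric} and Lemma \ref{lem:transfer} give a set $C=(\xb+W)\cap X$ with $J(C;\mu)\leq R_k+3\epsilon\,TV$.

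For a domain of type (iii), first find such a set in $\T_d(\R)$. The orthogonal projection onto $\{\sum_ix_i=0\}$ maps $\T_d(\R)$ onto $X$ and fixes the data and $\xb$. The closure of the image of $C$ therefore has no larger dimension and no larger residual.

For $X=\T(\Omega)$, choose $n$ so that the last term of \eqref{eqn:dyadic} is at most $\epsilon\,TV$, and find such a set $C$ for $(\mu_n,\Pi_n\xb)$. The closed convex hull of $C\cup\{\xb\}$ has at most one more dimension, and its residual is at most $R_k+4\epsilon\,TV$. Finally, replace $\epsilon$ by $\epsilon/4$.
\end{proof}

\section{A data set which needs many components}\label{sec:lower}

We encode a matrix in the amplitudes of small oscillations of the identity function. The matrix is bounded and is close in mean square to a matrix of rank $k$, but a few entries of the latter are large. Monotonicity forces the amplitudes of any convex reconstruction to be bounded, and the next lemma says that a bounded matrix of low rank cannot do the job.

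Throughout this section $\ba$ and $\bb$ are independent and uniform on $\{-1,1\}^k$, and $\|\cdot\|_2$ is the $L^2$ norm for this law. Let $S(\ba,\bb)=\langle\ba,\bb\rangle/\sqrt k$. The matrix $S$ has rank $k$, and $\|S\|_2=1$.

\begin{lemma}\label{lem:razborov}
If $M=(M(\ba,\bb))$ has rank at most $m\geq1$ and entries in $[-1,1]$, then
\[
|\E[SM]|\leq4\lceil\log_2(2m)\rceil/\sqrt k.
\]
\end{lemma}

The proof is in Appendix \ref{app:razborov}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: the data.} Let $\Lambda=\sqrt{2\log(16/\epsilon)}$ and let $G$ be $S$ clipped to $[-\Lambda,\Lambda]$. By Hoeffding's inequality,
\[
\|G-S\|_2^2\leq\int_0^\infty4t\,e^{-(\Lambda+t)^2/2}\dd t\leq4e^{-\Lambda^2/2}=\epsilon/4.
\]
Hence
\begin{equation}\label{eqn:clip}
\|G\|_2\geq\tfrac12,\qquad\|G-S\|_2^2\leq\epsilon\|G\|_2^2.
\end{equation}

Let $N=2^k$ and divide $(0,1)$ into $N$ equal intervals $I_\bb$. Fix $\chi\in C_c^\infty(0,1)$, symmetric about $1/2$, with $0\leq\chi\leq1$ and $\int\chi^2>1/2$. Let $\chi_\bb$ be its copy on $I_\bb$ under an affine change of variable. For a positive multiple $\omega$ of $2\pi N$, define
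\[
\psi_\bb(t)=\omega^{-1}\chi_\bb(t)\sin(\omega t).
\]
These functions are translates of each other, with disjoint supports and zero integrals. Put $\varsigma^2=N\|\psi_\bb\|^2$. As $\omega\to\infty$ we have $\omega^2\varsigma^2\to\frac12\int\chi^2$. We fix $\omega$ so large that
\begin{equation}\label{eqn:omega}
\omega^2\varsigma^2\geq\tfrac14,\qquad\|\chi_\bb'\|_\infty\leq\frac{\omega}{2N}.
\end{equation}
With $\theta=1/(3\Lambda)$, the data points are
\[
x_\ba=\Id+\theta\sum_\bb G(\ba,\bb)\psi_\bb,\qquad\ba\in\{-1,1\}^k.
\]
Since $|\psi_\bb'|\leq3/2$, each $x_\ba$ is a smooth diffeomorphism of $[0,1]$ with derivative in $[1/2,3/2]$. It is thus the quantile function of a smooth density with values in $[2/3,2]$. As $G$ is odd in $\ba$, the mean is $\xb=\Id$. We have $TV=\theta^2\varsigma^2\|G\|_2^2$, and replacing $G$ by $S$ shows that $R_k\leq\theta^2\varsigma^2\|G-S\|_2^2\leq\epsilon\,TV$.

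\emph{Step 2: monotonicity bounds the amplitudes.} Let $C\in CC_{\xb,m}(\T(\R))$ and $z_\ba=\Pi_Cx_\ba-\Id$. Then $\|z_\ba\|\leq\|x_\ba-\Id\|\leq1/\omega$. The $z_\ba$ lie in a subspace of dimension at most $m$, so the matrix
\[
M(\ba,\bb)=\langle z_\ba,\psi_\bb\rangle/\|\psi_\bb\|^2
\]
has rank at most $m$. Consider the non-negative test functions $w_\pm(t)=\chi_\bb(t)(1\mp\cos\omega t)$. Because $\Id+z_\ba$ is non-decreasing, $\langle\Id+z_\ba,w_\pm'\rangle\leq0$. Therefore $\langle z_\ba,w_\pm'\rangle\leq\int w_\pm\leq2/N$. On the other hand, $w_\pm'=\pm\omega^2\psi_\bb+\chi_\bb'(1\mp\cos\omega t)$. By \eqref{eqn:omega},
\[
\omega^2|\langle z_\ba,\psi_\bb\rangle|\leq\frac2N+2\|\chi_\bb'\|_\infty\|z_\ba\|\leq\frac3N.
\]
Since $\omega^2\|\psi_\bb\|^2\geq1/(4N)$, all entries of $M$ lie in $[-12,12]$.

\emph{Step 3: the residual.} By Bessel's inequality,
\begin{align*}
TV-J(C;\mu)&=\E\big[2\langle x_\ba-\Id,z_\ba\rangle-\|z_\ba\|^2\big]\leq\varsigma^2\,\E[2\theta GM-M^2]\\
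&\leq\varsigma^2\big(2\theta\,\E[SM]+\theta^2\|G-S\|_2^2\big).
\end{align*}
Dividing by $TV$ and using \eqref{eqn:clip}, we get $1-J(C;\mu)/TV\leq24\Lambda|\E[SM]|+\epsilon$. Now apply Lemma \ref{lem:razborov} to $M/12$, and use \eqref{eqn:EV}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
Only the lower bound remains. Apply Theorem \ref{thm:lower} with $\epsilon'=(1-\epsilon)/4$. There is $c>0$, depending only on $\epsilon$, such that on the domain $\T(\R)$,
\[
J_m-R_k\geq(1-3\epsilon')TV=(\epsilon+\epsilon')TV\quad\text{whenever }\log(2m)\leq c\sqrt k.
\]
An increasing affine map moves the data into $\T(\Omega)$, and shrinking the domain does not decrease $J_m$. This settles family (i).

Next choose $n$ so that the last term of \eqref{eqn:dyadic} is less than $\epsilon'TV$. If $C\subset\Pi_n\T(\R)$ is convex of dimension at most $m-1$, adjoining $\xb$ shows that $J(C;\mu)\geq J_m$. Hence \eqref{eqn:goal} fails for $\mu_n$ with $m-1$ components, which settles family (ii). Every $x_\ba$ has integral $1/2$, so subtracting this constant settles family (iii).
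\end{proof}

\section{General convex domains}\label{sec:general}

Without the order structure, the square root is lost. Here the global and nested problems have the same worst-case order.

\begin{theorem}[General domains]\label{thm:general}
Let $k\geq1$ and $\epsilon\in(0,1)$.
\begin{itemize}
\item[(i)] Let $X$ be closed and convex, let $\mu$ have finite second moment, and let $\xb\in X$. If $m\geq(K/\epsilon)^{k+3}$, then \eqref{eqn:goal} holds, and every nested component $C_m$ satisfies $J(C_m;\mu)\leq R_k+\epsilon\,TV$.
\item[(ii)] There is a simplex $X$ with $2^k$ vertices such that, for $\mu$ uniform on the vertices and $\xb$ its mean, $R_k\leq\epsilon\,TV$ and
\[
1-J_m/TV\leq\epsilon+\sqrt{8\log(m+1)/k}\quad\text{for all }m\geq1.
\]
\end{itemize}
Consequently, for fixed $\epsilon$, the family of all closed convex sets has $\log m(k,\epsilon)=\Theta(k)$.
\end{theorem}

The proof is in Appendix \ref{app:general}. Part (i) uses only a union of segments indexed by a net of directions, which is a form of clustering. By part (ii), on some domains convex PCA cannot improve on the order of this exponent. By Theorem \ref{thm:upper}, on ordered domains it always can.

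\section{Conclusion and discussion}\label{sec:conclusion}

For distributions on the line and for ranked data, the Euclidean spectrum does control global convex PCA, uniformly in the sample size and the discretization. At a fixed accuracy, the worst-case cost of $k$ Euclidean components is $\exp(\Theta(\sqrt k))$ convex ones. We leave three questions open.
\begin{itemize}
\item[(i)] For nested GPCA our bounds on $\log m$ are of orders $\sqrt k$ and $k$. The subspace in Theorem \ref{thm:geometric} is built all at once, and we do not know whether a greedy choice of directions can compete with it.
\item[(ii)] We have not optimized the factor $\epsilon^{-8}$. It would also be useful to know the worst case when the sample size or the number of ranks is prescribed, since our lower bound takes both to be at least exponential in $k$.
\item[(iii)] In two or more dimensions, the optimal transport maps from a fixed reference measure still form a convex set, so Theorem \ref{thm:general}(i) applies to them. The decomposition into level sets is not available there, and we do not know the correct exponent.
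\end{itemize}

\appendix

\section*{Appendix}

Section \ref{app:proofs} contains the remaining proofs. Section \ref{app:misc} records three facts about polynomials which are used for Proposition \ref{prop:one}.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:one}}\label{app:one}

Integrals with respect to $s$ are over $\Omega=[\alpha,\beta]$, and $\tau$ ranges over $\{0,\ldots,d\}$. The choices below are made from finite sets by comparing Borel functions of $s$, so all the resulting functions of $s$ are Borel.

\subsubsection{Level sets}

For $x\in X$ let $\tau_x(s)=\#\{i:x_i\leq s\}$, so that $x_i>s$ exactly when $i>\tau_x(s)$. Write $\tb=\tb(s)=\tau_{\xb}(s)$. Define $v_{s,\tau}\in\R^d$, its \emph{cost} $c_{s,\tau}$, and an affine function $f_{s,\tau}$ by
\[
v_{s,\tau}(i)=\ind_{\{i>\tau\}}-\ind_{\{i>\tb(s)\}},\qquad c_{s,\tau}=\sum_{i=1}^d|v_{s,\tau}(i)|\,|s-\xb_i|,\qquad f_{s,\tau}(y)=\langle y,v_{s,\tau}\rangle-c_{s,\tau}.
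\]
All three vanish at $\tau=\tb(s)$. The nonzero entries of $v_{s,\tau}$ have a common sign, and the cost is non-decreasing as $\tau$ moves away from $\tb(s)$ on either side. Also, $v_{s,\tau}(i)\in\{0,1\}$ if $s\geq\xb_i$, and $v_{s,\tau}(i)\in\{-1,0\}$ if $s<\xb_i$.

We need an elementary inequality. Let $t\in\Omega$, and let $\vartheta$ take values in $[0,1]$ for $s\geq t$ and in $[-1,0]$ for $s<t$. Then
\begin{equation}\label{eqn:bathtub}
\frac12\Big(\int\vartheta(s)\dd s\Big)^2\leq\int|\vartheta(s)|\,|s-t|\dd s.
\end{equation}
Indeed, on either side of $t$, a mass $b$ with density at most one contributes at least $b^2/2$ to the right hand side. The left hand side is half the square of the difference of the two masses.

\begin{lemma}\label{lem:levels} { \ }
\begin{itemize}
\item[(i)] For $x\in X$, we have $x-\xb=\int v_{s,\tau_x(s)}\dd s$ and $\frac12\|x-\xb\|^2=\int c_{s,\tau_x(s)}\dd s$.
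\item[(ii)] Let $(\pi_{s,\tau})_\tau$ be probability vectors depending measurably on $s$, and let $z=\int\sum_\tau\pi_{s,\tau}v_{s,\tau}\dd s$. Then $z\in X_0$, and $\Phi(y,z)\geq\int\sum_\tau\pi_{s,\tau}f_{s,\tau}(y)\dd s$ for all $y\in\R^d$.
\item[(iii)] The function $q_s(y)=\max_\tau f_{s,\tau}(y)$ is non-negative, and $\int q_s(y)\dd s\leq\frac12\|y\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows by integrating $v_{s,\tau_x(s)}(i)=\ind_{\{x_i>s\}}-\ind_{\{\xb_i>s\}}$. In (ii), the numbers $\xb_i+z_i=\alpha+\int\sum_{\tau<i}\pi_{s,\tau}\dd s$ lie in $\Omega$ and are non-decreasing in $i$. Applying \eqref{eqn:bathtub} to each coordinate, with $t=\xb_i$, gives $\frac12\|z\|^2\leq\int\sum_\tau\pi_{s,\tau}c_{s,\tau}\dd s$. This proves (ii). For (iii), use (ii) with a point mass at a maximizer, together with $\Phi(y,z)\leq\frac12\|y\|^2$.
\end{proof}

\subsubsection{A sparse set of candidates}

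Put $r=\sqrt k/\delta$ and $\ell_{s,\tau}=\|\Pi_Vv_{s,\tau}\|$. Thus $|\langle u,v_{s,\tau}\rangle|\leq\ell_{s,\tau}$ for $u\in B_V$. We will need to estimate this inner product to within a small multiple of $c_{s,\tau}$, at a price in degree proportional to $\ell_{s,\tau}/c_{s,\tau}$. The next lemma shows that, above a negligible threshold, this ratio decays as a power of the cost.

\begin{lemma}\label{lem:threshold}
There is a function $s\mapsto\kappa_s\in(0,\infty)$ with $\int\kappa_s\dd s\leq9\delta^2$ such that, for all $s$, $\tau$ and integers $j\geq0$,
\[
c_{s,\tau}>8^j\kappa_s\quad\Longrightarrow\quad\ell_{s,\tau}<2^{-j}r\,c_{s,\tau}.
\]
\end{lemma}

\begin{proof}
Let $g_i=\|\Pi_Ve_i\|$, where $(e_i)$ is the standard basis. Then $\|g\|^2=\dim V\leq k$. Since the nonzero entries of $v_{s,\tau}$ have a common sign, $\ell_{s,\tau}\leq|\langle g,v_{s,\tau}\rangle|$. For $\lambda>0$ let
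\[
M_s(\lambda)=\max\{c_{s,\tau}:\ell_{s,\tau}\geq\lambda c_{s,\tau}\}.
\]
The index $\tb(s)$ is always admissible in this maximum. If $\tau$ is admissible, then $f_{s,\tau}(\pm2g/\lambda)\geq c_{s,\tau}$ for one of the two signs. So $M_s(\lambda)\leq q_s(2g/\lambda)+q_s(-2g/\lambda)$, and Lemma \ref{lem:levels}(iii) gives $\int M_s(\lambda)\dd s\leq4k/\lambda^2$. Define
\[
\kappa_s=\frac{\delta^2}{\beta-\alpha}+\sum_{j\geq0}8^{-j}M_s(2^{-j}r).
\]
It is finite because the costs are bounded, and its integral is at most $\delta^2+4\delta^2\sum_{j\geq0}2^{-j}=9\delta^2$. If $c_{s,\tau}>8^j\kappa_s$, then $c_{s,\tau}>M_s(2^{-j}r)$, so $\tau$ is not admissible for $\lambda=2^{-j}r$.
\end{proof}

Fix $s$. We say that $\tau$ has \emph{order} $j\geq0$ if $c_{s,\tau}\in(8^j\kappa_s,8^{j+1}\kappa_s]$. Divide each of these intervals into $\lceil7/\delta^2\rceil$ equal subintervals. Call two indices of cost greater than $\kappa_s$ equivalent if they lie on the same side of $\tb(s)$ and their costs lie in the same subinterval. The \emph{representative} of a class is its member nearest to $\tb(s)$. The set $\mathcal S_s$ of \emph{candidates} consists of the representatives with $\ell_{s,\tau}>c_{s,\tau}$.

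There are at most $16/\delta^2$ candidates of each order. By Lemma \ref{lem:threshold}, a candidate of order $j$ satisfies
\begin{equation}\label{eqn:candidate}
c_{s,\tau}<\ell_{s,\tau}<2^{-j}r\,c_{s,\tau},\qquad\text{and hence }2^j<r.
\end{equation}
The set $\mathcal S_s$ does not depend on $u$, but it is almost sufficient for every $u$.

\begin{lemma}\label{lem:rounding}
For each $u\in B_V$ there is a selection $\hat\tau(s)\in\mathcal S_s\cup\{\tb(s)\}$ such that
\[
\int f_{s,\hat\tau(s)}(u)\dd s\geq Q(u)-5\delta,\qquad\int c_{s,\hat\tau(s)}\dd s\leq\tfrac12.
\]
\end{lemma}

\begin{proof}
Let $x=\xb+p(u)$ and $\tau(s)=\tau_x(s)$. Let $\tau'(s)$ be $\tb(s)$ if $c_{s,\tau(s)}\leq\kappa_s$, and the representative of $\tau(s)$ otherwise. Then $\tau'(s)$ lies between $\tb(s)$ and $\tau(s)$, and
\[
\sum_i|v_{s,\tau(s)}(i)-v_{s,\tau'(s)}(i)|\,|s-\xb_i|=c_{s,\tau(s)}-c_{s,\tau'(s)}\leq\delta^2c_{s,\tau(s)}+\kappa_s.
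\]
Put $z'=\int v_{s,\tau'(s)}\dd s$. The $i$-th coordinate of $v_{s,\tau(s)}-v_{s,\tau'(s)}$ is either $0$ or $v_{s,\tau(s)}(i)$, so \eqref{eqn:bathtub} applies to it. By Lemma \ref{lem:levels}(i), $\int c_{s,\tau(s)}\dd s=\frac12\|p(u)\|^2\leq\frac12$. We obtain $\frac12\|p(u)-z'\|^2\leq\frac12\delta^2+9\delta^2$, so $\|p(u)-z'\|\leq5\delta$. Consequently,
\[
\int f_{s,\tau'(s)}(u)\dd s\geq\langle u,z'\rangle-\tfrac12\|p(u)\|^2\geq Q(u)-5\delta.
\]
If $\tau'(s)\notin\mathcal S_s$, then $f_{s,\tau'(s)}(u)\leq\ell_{s,\tau'(s)}-c_{s,\tau'(s)}\leq0$. In this case take $\hat\tau(s)=\tb(s)$, and otherwise take $\hat\tau(s)=\tau'(s)$.
\end{proof}

\subsubsection{Polynomial selection}

Let $L=\lceil768\,\delta^{-4}\sqrt k\rceil$. Denote by $\mathcal M$ the class of functions on $B_V$ of the form
\[
u\mapsto\langle u,\nu_1\rangle\cdots\langle u,\nu_l\rangle,\qquad0\leq l\leq L,\quad\nu_1,\ldots,\nu_l\in B_V.
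\]

\begin{lemma}\label{lem:selection}
We have $|\mathcal S_s|\leq L$. Moreover, for $s\in\Omega$ and $u\in B_V$ there are probability vectors $(\pi_{s,\tau}(u))_\tau$, supported on $\mathcal S_s\cup\{\tb(s)\}$, with the following properties.
\begin{itemize}
\item[(i)] Each function $\pi_{s,\tau}(\cdot)$ is a linear combination of elements of $\mathcal M$, with coefficients whose absolute values sum to at most $3^L$.
\item[(ii)] For every $u\in B_V$, we have $\int\sum_\tau\pi_{s,\tau}(u)f_{s,\tau}(u)\dd s\geq Q(u)-K\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $s$ and omit it from the notation. To a candidate $\tau$ of order $j$ assign the integer $D_\tau=\lceil(7/8)^jr/\delta\rceil$. By \eqref{eqn:candidate} the number being rounded exceeds one, so
\begin{equation}\label{eqn:degree}
\sum_{\tau\in\mathcal S}3D_\tau\leq3\cdot\frac{16}{\delta^2}\cdot\frac{2r}{\delta}\sum_{j\geq0}\Big(\frac78\Big)^j\leq L.
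\end{equation}
In particular, $|\mathcal S|\leq L$.

For $\tau\in\mathcal S$ let $\nu_\tau=\Pi_Vv_\tau/\ell_\tau$ and $t_\tau=\langle u,\nu_\tau\rangle\in[-1,1]$. Then $f_\tau(u)=\ell_\tau t_\tau-c_\tau$. Draw independent variables $Y_\tau$, where $Y_\tau$ has the law in Lemma \ref{lem:jackson} with parameters $D_\tau$ and $t_\tau$. Give each candidate the score $\ell_\tau Y_\tau-(1+\delta)c_\tau$, and give $\tb$ the score $0$. Let $\sigma$ be the smallest index in $\mathcal S\cup\{\tb\}$ with maximal score, and define $\pi_\tau(u)=\mathbb P(\sigma=\tau)$.

This experiment makes sense for arbitrary values $(t_{\tau'})\in[-1,1]^{\mathcal S}$, and the rule which produces $\sigma$ from the $Y_{\tau'}$ does not involve these values. By Lemma \ref{lem:jackson} and independence, $\mathbb P(\sigma=\tau)$ is a polynomial of degree at most $3D_{\tau'}$ in each $t_{\tau'}$. It takes values in $[0,1]$ on the whole cube. Part (i) now follows from Lemma \ref{lem:coefficients} and \eqref{eqn:degree}. The coefficients are integrals of jointly Borel functions, and so are Borel in $s$.

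For (ii), put $Z_\tau=(\ell_\tau|Y_\tau-t_\tau|-\delta c_\tau)_+$ for $\tau\in\mathcal S$, and $Z_{\tb}=0$. The score of any $\tau\in\mathcal S\cup\{\tb\}$ lies between $f_\tau(u)-2\delta c_\tau-Z_\tau$ and $f_\tau(u)+Z_\tau$. Comparing $\sigma$ with the index $\hat\tau$ of Lemma \ref{lem:rounding}, we find
\begin{equation}\label{eqn:compare}
f_\sigma(u)\geq f_{\hat\tau}(u)-2\delta c_{\hat\tau}-2\sum_{\tau\in\mathcal S}Z_\tau.
\end{equation}
If $\tau$ is a candidate of order $j$, then $\ell_\tau/D_\tau\leq(4/7)^j\delta c_\tau$ by \eqref{eqn:candidate}. Since $(b-b')_+\leq b^4/b'^3$ for $b\geq0$ and $b'>0$, Lemma \ref{lem:jackson} gives
\[
\E[Z_\tau]\leq\frac{K_0(\ell_\tau/D_\tau)^4}{(\delta c_\tau)^3}\leq K_0\Big(\frac47\Big)^{4j}\delta c_\tau\leq8K_0\,\delta\kappa\Big(\frac{2048}{2401}\Big)^j.
\]
There are at most $16/\delta^2$ candidates of each order, so $\sum_\tau\E[Z_\tau]\leq K\kappa/\delta$. Take expectations in \eqref{eqn:compare} and integrate over $s$. Lemmas \ref{lem:threshold} and \ref{lem:rounding} then give (ii).
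\end{proof}

Counting polynomials of degree $L$ in $k$ variables would now prove Proposition \ref{prop:one} with an additional factor of order $\log k$ in the exponent. The last step removes that factor.

\begin{proof}[Proof of Proposition \ref{prop:one}]
Let $\eta=1/(32L^5)$. Lemma \ref{lem:sketch}, with accuracy $3^{-L}\eta$, gives a linear space $\mathcal F$ of functions on $B_V$ which contains the constants. As $k\leq L^2$,
\[
\dim\mathcal F\leq K\,9^L\eta^{-2}kL^3\leq\exp(K\delta^{-4}\sqrt k).
\]
In Lemma \ref{lem:selection}(i), replace each element of $\mathcal M$ by its approximation in $\mathcal F$. We obtain $\tilde\pi_{s,\tau}\in\mathcal F$, Borel in $s$, with $|\tilde\pi_{s,\tau}-\pi_{s,\tau}|\leq\eta$ on $B_V$. For $\tau\in\mathcal S_s$ define
\[
\pi'_{s,\tau}=\frac{\tilde\pi_{s,\tau}+\eta}{1+2L\eta}\in\mathcal F.
\]
The numerator lies between $\pi_{s,\tau}$ and $\pi_{s,\tau}+2\eta$. So these weights are non-negative, their sum is at most one, and $|\pi'_{s,\tau}-\pi_{s,\tau}|\leq2L\eta$. Assign the remaining mass to $\tb(s)$, where $v_{s,\tau}$ and $f_{s,\tau}$ vanish.

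For a candidate of order $j$ and $u\in B_V$, \eqref{eqn:candidate} gives
\[
|f_{s,\tau}(u)|\leq2\ell_{s,\tau}\leq16\cdot4^jr\kappa_s\leq16r^3\kappa_s\leq16L^3\kappa_s.
\]
Hence passing from $\pi$ to $\pi'$ changes $\sum_\tau\pi_{s,\tau}(u)f_{s,\tau}(u)$ by at most $L\cdot2L\eta\cdot16L^3\kappa_s=\kappa_s$. By Lemmas \ref{lem:levels}(ii) and \ref{lem:selection}(ii), the vector
\[
z(u)=\int\sum_{\tau\in\mathcal S_s}\pi'_{s,\tau}(u)\,v_{s,\tau}\dd s
\]
belongs to $X_0$ and satisfies $\Phi(u,z(u))\geq Q(u)-K\delta-9\delta^2\geq Q(u)-K_1\delta$.

A finite dimensional space of functions is closed under pointwise integration. So each coordinate of $z(\cdot)$ belongs to $\mathcal F$. Expanding in a basis of $\mathcal F$, we see that $W=\mathrm{span}\{z(u):u\in B_V\}$ has dimension at most $\dim\mathcal F$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:scales}}\label{app:scales}

\begin{lemma}\label{lem:convex}
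For $X=\T_d([\alpha,\beta])$, the function $\Gamma$ in \eqref{eqn:Gamma} is convex on $\R^d$.
\end{lemma}

\begin{proof}
Set $x_0=\alpha$, $x_{d+1}=\beta$ and $\Delta_\tau(x)=x_{\tau+1}-x_\tau$ for $0\leq\tau\leq d$. Then $X$ is defined by the affine constraints $\Delta_\tau\geq0$. For $w=(w_0,\ldots,w_d)$ let $(\partial w)_i=w_i-w_{i-1}$, $1\leq i\leq d$.

Given $y$, put $x=\xb+p(y)$. By the Karush--Kuhn--Tucker conditions there is $w=w(y)\geq0$ such that
\[
y-p(y)=\partial w,\qquad w_\tau\Delta_\tau(x)=0\quad\text{for all }\tau.
\]
Summation by parts gives
\[
\Gamma(y)=\langle\partial w,x-\xb\rangle=\sum_\tau w_\tau\big(\Delta_\tau(\xb)-\Delta_\tau(x)\big)=\sum_\tau w_\tau(y)\Delta_\tau(\xb).
\]
As $\Delta_\tau(\xb)\geq0$, it suffices to show that each $w_\tau(\cdot)$ is convex.

We claim that $w(y)\leq w'$ coordinatewise whenever $w'\geq0$ and $x'=\xb+y-\partial w'$ belongs to $X$. Suppose that $\zeta=w(y)-w'$ has a positive maximum, attained at $\tau$. Then $w_\tau(y)>0$, so $\Delta_\tau(x)=0$. Since $x'-x=\partial\zeta$,
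\[
0\leq\Delta_\tau(x')-\Delta_\tau(x)=\sum_{0\leq\tau'\leq d,\ |\tau'-\tau|=1}(\zeta_{\tau'}-\zeta_\tau).
\]
The maximum is therefore attained at the neighbours of $\tau$, and by iteration everywhere. Then all $\Delta_\tau(x)$ vanish, which is impossible because their sum is $\beta-\alpha$. This proves the claim.

If $y=\lambda y^1+(1-\lambda)y^2$ with $\lambda\in[0,1]$, then $w'=\lambda w(y^1)+(1-\lambda)w(y^2)$ satisfies the hypotheses of the claim, by convexity of $X$. Hence $w(y)\leq w'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:scales}]
By \eqref{eqn:Gamma} and the bounds $0\leq h(u,a)\leq\frac12\|u\|^2$,
\[
\int_0^\infty\Gamma(au)\,a^{-3}\dd a\leq\tfrac12\|u\|^2,\qquad u\in\R^d.
\]
We may assume $V\neq\{0\}$. Let $(\phi_j)$ be an orthonormal basis of $V$. The ball $B_V$ lies in the convex hull of the at most $2k$ points $\pm\sqrt k\,\phi_j$. Since $\Gamma$ is convex and non-negative,
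\[
\sup_{u\in B_V}\Gamma(au)\leq\Gamma^*(a):=\sum_{j,\pm}\Gamma(\pm a\sqrt k\,\phi_j),\qquad\int_0^\infty\Gamma^*(a)\,a^{-3}\dd a\leq k^2.
\]
Divide $(0,A]$ into at most $\lceil k^2/\delta\rceil$ intervals, on each of which the integral of $\Gamma^*(a)a^{-3}$ is at most $\delta$. The result follows from \eqref{eqn:Gamma}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:razborov}}\label{app:razborov}

For $U,U'\subset\{1,\ldots,k\}$ let $\hat M(U,U')=\E[M(\ba,\bb)\prod_{i\in U}a_i\prod_{i\in U'}b_i]$. The matrix $\hat M$ has rank at most $m$, and its Frobenius norm is $\|M\|_2\leq1$. Its trace norm is thus at most $\sqrt m$, and so $\sum_U|\hat M(U,U)|\leq\sqrt m$. Consider the polynomial
\[
P(\rho)=\E\Big[M(\ba,\bb)\prod_{i=1}^k(1+\rho a_ib_i)\Big]=\sum_U\rho^{|U|}\hat M(U,U).
\]
For $\rho\in[-1,1]$ the product is a probability density, so $|P(\rho)|\leq1$.

Let $n=\lceil\log_2(2m)\rceil$, and let $P_n$ consist of the terms of $P$ of degree at most $n$. On $[-\frac12,\frac12]$ we have $|P_n|\leq1+2^{-n}\sqrt m\leq2$. Bernstein's inequality states that a polynomial of degree at most $n$, bounded by $1$ on $[-1,1]$, has derivative at most $n$ in absolute value at the origin. After rescaling, it gives $|P_n'(0)|\leq4n$. Finally, $P_n'(0)=P'(0)=\sqrt k\,\E[SM]$.\qed

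\subsection{Proof of Theorem \ref{thm:general}}\label{app:general}

(i) Take $V$ and $A$ as in Lemma \ref{lem:transfer}, and an $(\epsilon/2)$-net of the unit sphere of $V$ with at most $(6/\epsilon)^k$ points. For $u$ in the net, $h(u,\cdot)$ is continuous and non-increasing with values in $[0,\frac12]$. Divide $(0,A]$ into at most $\lceil4/\epsilon^2\rceil$ intervals $(a_{i-1},a_i]$, depending on $u$, on each of which it drops by at most $\epsilon^2/8$. By \eqref{eqn:shrink} with $z=p(a_iu)$ and $\gamma=0$, for $a$ in such an interval the point $p(au)$ is within $\epsilon a/2$ of the segment $[0,p(a_iu)]$.

Since $p$ is $1$-Lipschitz, the union of all these segments satisfies \eqref{eqn:relative}. Denote their translates by $\xb$ by $E_1,\ldots,E_n$, where $n\leq(6/\epsilon)^k\lceil4/\epsilon^2\rceil$. Then
\[
J_n\leq J^*:=J(E_1\cup\cdots\cup E_n;\mu)\leq R_k+3\epsilon\,TV.
\]
For nested components, the closed convex hull of $C_l\cup E_i$ is a competitor for $C_{l+1}$. Averaging over $i$,
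\[
J(C_l;\mu)-J(C_{l+1};\mu)\geq\frac1n\sum_{i=1}^n\E_\mu\big[(\dist^2(\bx,C_l)-\dist^2(\bx,E_i))_+\big]\geq\frac{J(C_l;\mu)-J^*}{n}.
\]
Thus $J(C_m;\mu)\leq J^*+e^{-m/n}TV\leq R_k+4\epsilon\,TV$ for $m\geq n/\epsilon$. Replace $\epsilon$ by $\epsilon/4$.

(ii) For $\ba\in\{-1,1\}^k$ let $x_\ba=(\ba/\sqrt k,\sqrt\epsilon\,e_\ba)\in\R^k\times\R^{2^k}$, where $(e_\ba)$ is the standard basis. Let $X$ be the convex hull of these points. Then $1\leq TV\leq1+\epsilon$ and $R_k\leq\epsilon$.

Let $C\in CC_{\xb,m}(X)$ and write $\Pi_Cx_\ba=\sum_\bb P(\ba,\bb)x_\bb$ in barycentric coordinates. The matrix $P$ is stochastic and has rank at most $m+1$. Put
\[
\rho=\frac1{k2^k}\sum_{\ba,\bb}P(\ba,\bb)\langle\ba,\bb\rangle,\qquad T(\bb,\ba)=\frac{e^{\rho\langle\ba,\bb\rangle}}{(2\cosh\rho)^k}.
\]
The matrix $PT$ is also stochastic. It has at most $m+1$ nonzero eigenvalues, each of modulus at most one. By Jensen's inequality and $\cosh\rho\leq e^{\rho^2/2}$,
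\[
m+1\geq\mathrm{tr}(PT)\geq(\cosh\rho)^{-k}e^{k\rho^2}\geq e^{k\rho^2/2}.
\]
(This is a form of the classical bound on the capacity of a channel by the logarithm of its rank.) The first $k$ coordinates alone give $J(C;\mu)\geq1-2\rho$. Therefore
\[
1-J(C;\mu)/TV\leq TV-J(C;\mu)\leq\epsilon+2\rho\leq\epsilon+\sqrt{8\log(m+1)/k}.
\]
The last assertion of the theorem follows by applying (ii) with $(1-\epsilon)/4$ in place of $\epsilon$, as in the proof of Corollary \ref{cor:sharp}.\qed

\section{Miscellaneous results}\label{app:misc}

The first lemma is a probabilistic form of Jackson's kernel; see \citet[Chapter 7]{DL93}.

\begin{lemma}\label{lem:jackson}
For each integer $D\geq1$ and $t\in[-1,1]$ there is a random variable $Y\in[-1,1]$ with $\E[|Y-t|^4]\leq K_0D^{-4}$, whose law has the form $\sum_{n=0}^{3D}t^n\gamma_{D,n}$. Here the $\gamma_{D,n}$ are finite signed measures which do not depend on $t$.
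\end{lemma}

\begin{proof}
Let $\Theta$ have density $\mathcal J$ on $[-\pi,\pi]$ proportional to $(\sin(D\theta/2)/\sin(\theta/2))^6$. This is an even trigonometric polynomial of degree $3(D-1)$. The ratio of sines is at most $\min\{D,\pi/|\theta|\}$ in absolute value, and is at least $2D/\pi$ for $|\theta|\leq\pi/D$. So the integral of its sixth power is at least $D^5/K$, and the integral of $\theta^4$ times its sixth power is at most $KD$. Thus $\E[\Theta^4]\leq K_0D^{-4}$.

Let $\varphi=\arccos t$ and $Y=\cos(\varphi+\Theta)$. Then $|Y-t|\leq|\Theta|$. The density of $\arccos Y$ at $\psi\in[0,\pi]$ is $\mathcal J(\psi-\varphi)+\mathcal J(\psi+\varphi)$. This is an even trigonometric polynomial in $\varphi$ of degree at most $3D$, and hence a polynomial in $t$ of degree at most $3D$.
\end{proof}

\begin{lemma}\label{lem:coefficients}
Let $P$ be a polynomial in $t_1,\ldots,t_q$, of degree at most $N_i$ in $t_i$, with $|P|\leq1$ on $[-1,1]^q$. Then the absolute values of its coefficients sum to at most $3^{N_1+\cdots+N_q}$.
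\end{lemma}

\begin{proof}
Expand $P$ in products $\prod_iT_{n_i}(t_i)$ of Chebyshev polynomials. By orthogonality, the coefficient of such a product is at most $2^{\#\{i:n_i>0\}}$ in absolute value. The recursion $T_{n+1}=2tT_n-T_{n-1}$ shows that, for $n\geq1$, the absolute values of the coefficients of $T_n$ sum to at most $3^{n-1}$. The total is at most $\prod_i(1+\sum_{n=1}^{N_i}2\cdot3^{n-1})=\prod_i3^{N_i}$.
\end{proof}

We use the lemma of \citet{JL84} in the following form. Given $n\geq2$ points in the unit ball of a Euclidean space and $\eta\in(0,1)$, there is a linear map into a Euclidean space of dimension at most $K\eta^{-2}\log n$ which changes each inner product of two of these points, equal or not, by at most $\eta$.

\begin{lemma}\label{lem:sketch}
Let $V$ be a Euclidean space of dimension at most $k$, let $k,L\geq1$, and let $\eta\in(0,1)$. There is a linear space $\mathcal F$ of functions on $B_V$, containing the constants and of dimension at most $K\eta^{-2}kL^3$, with the following property. For $l\leq L$ and $\nu_1,\ldots,\nu_l\in B_V$, the function $u\mapsto\prod_i\langle u,\nu_i\rangle$ is uniformly within $\eta$ of an element of $\mathcal F$ which depends continuously on $\nu_1,\ldots,\nu_l$.
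\end{lemma}

\begin{proof}
Fix $1\leq l\leq L$, and a $1/(4l)$-net of $B_V$ with at most $(9l)^k$ points. Apply the Johnson--Lindenstrauss lemma, with accuracy $\eta/2$, to the $l$-fold tensor products of points of the net. We obtain a linear map $S_l$ on $V^{\otimes l}$ whose target has dimension at most $K\eta^{-2}kl\log(9l)$. The $2l$-linear form
\[
\langle S_l(u_1\otimes\cdots\otimes u_l),S_l(\nu_1\otimes\cdots\otimes\nu_l)\rangle-\prod_i\langle u_i,\nu_i\rangle
\]
is at most $\eta/2$ in absolute value when all its arguments are in the net. Let $b$ be the supremum of its absolute value over $B_V^{2l}$. Moving the arguments to the net one at a time gives $b\leq\eta/2+2l\cdot b/(4l)$, so $b\leq\eta$. Take $u_1=\cdots=u_l=u$, and let $\mathcal F$ be spanned by $1$ and the coordinates of $u\mapsto S_l(u^{\otimes l})$, $1\leq l\leq L$.
\end{proof}

\end{document}
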